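# How Hard Is Fitting the Constants?

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic regression (SR) is fixed-parameter tractable (FPT) in expression size and number of variables when constants come from a finite list. Practical systems instead fit real constants to the data. We classify this version of the problem under squared loss. Take any library of unary and binary primitives that contains $+$ and $\times$ and is definable in an o-minimal structure. Suppose each primitive is continuous and everywhere defined, or is one of $\div$, $\log$ and $\sqrt{\cdot}$. If all primitives are polynomials with rational coefficients, SR remains FPT in size and number of variables. If any primitive is not a polynomial, it is W[1]-hard. For arithmetic with $\exp$ and $\log$, hardness holds with four variables. These reductions are randomized and may use advice that depends only on the parameter. For the four arithmetic operations alone, exact fitting is FPT. Approximating the least loss within a factor $2^{n^c}$ on $n$ data points, however, is W[1]-hard for every $c$, with fourteen variables and under deterministic reductions.

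## 1 Introduction

When Dyson showed Fermi a theory that matched the meson scattering data, Fermi asked how many arbitrary parameters it had. The answer was four, and Fermi recalled von Neumann's boast that four would fit an elephant (Dyson, 2004). The story takes for granted that free constants make fitting easy. But someone still has to find their values.

Soubki & Cranmer (2026) asked why symbolic regression works in practice although it is NP-hard (Virgolin & Pissis, 2022). They observed that real systems cap the size of expressions. With finitely many operators, variables and constants, the capped search space does not grow with the data, so enumeration is FPT. They located the remaining hardness in selecting a few variables or primitives from many.

Real systems also treat constants as real unknowns. Soubki & Cranmer note that their algorithm survives if constants can be fitted in FPT time, and they list the treatment of constants as an open problem. Their explanation of practical success depends on the answer.

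We show that, within a broad class of libraries, the explanation survives only for polynomials. Adding one of $\div$, $\exp$, $\log$, $\sqrt{\cdot}$, $\tanh$ or $\max$ to $\{+,\times\}$ makes size-bounded SR W[1]-hard. Selection plays no part, because the number of variables is itself a parameter. For two common libraries it is a fixed constant. Table 1 lists the results.

| Library | Variables | Result | Reference |
|---|---|---|---|
| Rational polynomials | Parameter | FPT | Thm. 1 |
| $+,-,\times,\div$; exact fit | Parameter | FPT | Thm. 2 |
| Regular, not all polynomial | Parameter | W[1]-hard† | Thm. 3, Cor. 1 |
| $+,-,\times,\div,\exp$; optionally $\log$, $\tanh$, $\lvert\cdot\rvert$, powers | 4 | W[1]-hard† | Thm. 4 |
| Regular, not all polynomial; constant-factor slack in size | 3 | As hard as gap Densest Subgraph† | Thm. 5 |
| $+,-,\times,\div$ | 14 | W[1]-hard within $2^{n^c}$ | Thm. 6 |

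*Table 1.* Results for squared loss, with size as a parameter. "Regular" is defined in §3.2. A dagger marks randomized reductions with advice (§3.3).

It is not enough to find one formula whose constants are hard to fit, since SR may switch to another formula. A reduction must defeat every small expression over primitives about which almost nothing is known. Ours hides random keys in the data and shows that an expression can store at most one key per constant. It then forces every competitor to spend all but a bounded number of its spare constants elsewhere.

We review related work (§2) and fix definitions (§3). We then prove the tractable cases (§4), the hard cases (§5) and hardness of approximation (§6). Implications and open problems follow (§7, §8).

## 2 Background

**Constants in Symbolic Regression** Operon (Burlacu et al., 2020) and PySR (Cranmer, 2023) tune the constants of each candidate with a local optimizer. Poor tuning can cause a good structure to receive a bad score (Wang et al., 2026). The W[1]-hardness results of Soubki & Cranmer (2026) need an unbounded supply of variables, so they do not apply once the number of variables is a parameter.

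**Training Fixed Architectures** The closest earlier results concern a prescribed model. Fitting one ReLU is W[1]-hard in the dimension (Froese et al., 2022), and training shallow ReLU networks is NP-hard in dimension two (Froese & Hertrich, 2023). Myrisiotis (2027) studies exact training of constant-size ReLU networks. Benedikt & Mansutti (2026) study fitting for logically defined classes. In our problem the algorithm also chooses the structure, and the classification ranges over libraries.

**Sources of Our Techniques** Random keys that a small hypothesis cannot store were used by Hirahara (2022) to prove NP-hardness of learning programs. We count real parameters where he counts bits. The split between polynomial and non-polynomial primitives echoes the universal approximation theorem of Leshno et al. (1993). Section 6 uses dimension counting from algebraic complexity (Bürgisser et al., 1997) and an encoding of cliques by threshold clauses similar to that of Bringmann et al. (2016).

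## 3 Preliminaries

### 3.1 Symbolic Regression with Fitted Constants

**Definition 1** (Expressions). A *library* $\mathcal P$ is a finite set of real functions, possibly partial. An *expression* is a tree whose internal nodes are labeled from $\mathcal P$ and whose leaves are variables or arbitrary real constants. Its *size* is its number of nodes. Forgetting the values of the constants gives its *skeleton*. An expression is defined at a point if all its subexpressions are.

The loss of $h$ on data $(\mathbf x_i,y_i)_{i=1}^n$ is $\mathcal L(h)=\sum_i(h(\mathbf x_i)-y_i)^2$. It is infinite if $h$ is undefined at a data point. Data points may repeat.

**Problem 1** (FIT-SR($\mathcal P$)). Given rational data in $d$ variables, a size bound $s$ and a rational threshold $\tau$, decide whether some expression of size at most $s$ has loss at most $\tau$.

Numbers are written in binary, and $L$ denotes the input length.

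### 3.2 Tame Libraries

**Definition 2** (Tame and Regular Libraries). A library is *tame* if its primitives are definable in a common o-minimal expansion of the real field. A tame library is *regular* if:

- it contains $+$ and $\times$;
- every primitive has arity at most two;
- every primitive is continuous and everywhere defined, or is one of $\div$, $\log$, $\sqrt{\cdot}$.

Any library drawn from semialgebraic functions, $\exp$, $\log$, $\tanh$ and real powers is tame (Wilkie, 1996). The unrestricted sine is not.

A *tame model with $p$ parameters* is a finite union of definable families of partial functions $h_\theta:\mathbb R^d\to\mathbb R$ with $\theta\in\mathbb R^p$. Unused parameters are allowed. For example, the expressions of size at most $s$ with at most $p$ constant leaves over a tame library form such a model.

**Fact 1** (van den Dries, 1998; for (ii), Johnson & Laskowski, 2010).

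(i) For every $r$, a definable function of one variable is piecewise $C^r$ and piecewise monotone, with finitely many pieces. In particular, if it is defined near $+\infty$ or $-\infty$, it has a limit there in $[-\infty,\infty]$.

For each tame model with $p$ parameters there is a constant $C\ge1$ with two further properties. Here "$h(\mathbf x)>t$" is false when $h(\mathbf x)$ is undefined.

(ii) Any $M\ge1$ tests of the form $h(\mathbf x)>t$ have at most $CM^p$ joint outcomes as $h$ ranges over the model.

(iii) For every $h$ in the model, every $t$, and every affine map $\ell:\mathbb R\to\mathbb R^d$, the set $\{\zeta:h(\ell(\zeta))>t\}$ has at most $C$ connected components.

### 3.3 Parameterized Complexity

A problem with parameter $k$ is FPT if it can be solved in time $f(k)L^{O(1)}$ for a computable $f$. It is W[1]-hard if $k$-CLIQUE reduces to it in FPT time, with the new parameter bounded in terms of $k$ (Downey & Fellows, 1999).

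**Fact 2** (Lin, 2021). For every constant $g>1$, it is W[1]-hard to distinguish graphs with a $k$-clique from graphs whose cliques all have at most $k/g$ vertices.

*Remark 1* (Type of Reduction). The reductions in §5 are randomized. They always preserve YES instances, and they preserve NO instances with probability at least $2/3$. They may use advice that depends only on the library and on $k$, such as the constant in Fact 1. An FPT algorithm for a problem that is W[1]-hard in this sense would give a single exponent $c$ such that, for every $k$, $k$-CLIQUE on $N$ vertices has a randomized $O_k(N^c)$-time algorithm. The reduction in §6 is deterministic and uses no advice.

## 4 When Fitting is Tractable

Both results of this section apply standard real algebraic geometry. A first-order sentence over the reals can be decided in time polynomial in the bit length of its coefficients, with a fixed exponent, times a computable function of its number of variables, number of polynomials and degree (Basu et al., 2006).

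### 4.1 FPT for Polynomial Libraries

**Theorem 1** (Polynomial Libraries are FPT). *If every primitive is a polynomial with rational coefficients, then FIT-SR($\mathcal P$) is FPT in $s+d$.*

*Proof.* The number of skeletons is bounded in terms of $s+d$. For each skeleton, the loss is a polynomial in at most $s$ constants, of degree bounded in terms of $s$. Compute its coefficients by summing over the data, and decide whether it takes a value at most $\tau$. $\square$

### 4.2 FPT for Exact Data

**Theorem 2** (Exact Rational Fitting is FPT). *For $\mathcal P=\{+,-,\times,\div\}$ and $\tau=0$, FIT-SR($\mathcal P$) is FPT in $s+d$.*

*Proof.* Fix a skeleton with constants $\theta$. Clearing denominators at $\mathbf x_i$ gives polynomials $P_i,Q_i,D_i$ in $\theta$ of degree at most $s^2$, where $D_i$ is the product of the numerators of all divisors. The expression is defined at $\mathbf x_i$ exactly when $D_i\ne0$, and it then equals $P_i/Q_i$.

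The polynomials $P_i-y_iQ_i$ span a space whose dimension is bounded in terms of $s$. Compute a basis. By cylindrical decomposition, split its real zero set into boundedly many connected analytic semialgebraic cells (Bochnak et al., 1998; Basu et al., 2006).

On such a cell, a polynomial vanishes either identically or on a nowhere dense set. So the skeleton fits the data exactly if and only if there is a cell on which no $D_i$ vanishes identically. This takes $n$ tests of bounded size per cell. $\square$

## 5 When Fitting is Hard

### 5.1 Hiding a Graph in a Dataset

All reductions in this section share one construction. It takes:

- a simple graph with a nonempty set $E$ of oriented edges;
- a rational affine map $\ell_e:\mathbb R\to\mathbb R^d$ for each edge;
- rational *anchor* points $A_1,\dots,A_a\in\mathbb R^d$;
- a positive integer $T$.

After these are fixed, draw a *key* $\kappa_v$ for each vertex and a number $y_j$ for each anchor, independently and uniformly from $[T]$. For $e=(u,v)$ put $\zeta_e=\kappa_u-\kappa_v$. Let $\Lambda=4|E|$. The *keyed dataset* consists of:

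- **Signals:** the point $\ell_e(\zeta_e)$ with label $1$, for each edge.
- **Decoys:** $4|E|^2$ copies of $\ell_e(\zeta_e+\frac12)$ with label $0$, for each edge.
- **Anchors:** the point $A_j$ with label $\Lambda y_j$, for each $j$.

Let $\lambda=1/(2|E|)$. Say that $h$ *hits* $e$ if $h$ exceeds $\lambda$ at the signal of $e$ and does not exceed $\lambda$ at its decoy. An edge that is not hit costs at least $(1-\lambda)^2\ge1-1/|E|$ at its signal, or at least $1$ at its decoys. Hence

$$\mathcal L(h)\ \ge\ |E|-\#\{\text{edges hit by }h\}-1. \tag{1}$$

The next lemma says that each anchor, and each edge of a forest of hits, uses up one parameter.

**Lemma 1** (One Key per Parameter). *For every tame model with $p\ge a$ parameters there is a constant $C'$ such that, if $T\ge C'|E|^{2p+1}$, the following holds with probability at least $2/3$. No member of the model with loss at most $|E|$ hits all edges of a forest with more than $p-a$ edges.*

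*Proof.* Consider the tests

- $h(\ell_e(\zeta))>\lambda$, for $e\in E$ and $\zeta\in\frac12\mathbb Z\cap[-T,T]$;
- $h(A_j)>\Lambda(y-\frac12)$, for $j\in[a]$ and $y\in[T]$.

They do not depend on the random choices, and there are at most $(5+p)|E|T$ of them. By Fact 1(ii), the model produces at most $C((5+p)|E|T)^p$ outcomes. Fix one outcome and a forest with $b=p-a+1$ edges.

If $\mathcal L(h)\le|E|$, then $|h(A_j)-\Lambda y_j|\le\sqrt{|E|}<\Lambda/2$. So $y_j$ equals the number of tests that $h$ passes at $A_j$. The fixed outcome agrees with all anchors in this way with probability at most $T^{-a}$.

Call an integer $\zeta$ a *descent* for $e$ if the test on $\ell_e$ passes at $\zeta$ and fails at $\zeta+\frac12$. By Fact 1(iii), each edge has at most $C$ descents. An edge is hit only if $\zeta_e$ is a descent. Root the forest and reveal its keys from the roots outward. Each edge brings one fresh key, so all $b$ edges are hit with probability at most $(C/T)^b$, independently of the anchors.

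There are at most $|E|^b$ forests. Since $a+b=p+1$, a union bound gives failure probability at most

$$C\big((5+p)|E|T\big)^p\,|E|^b\,T^{-a}(C/T)^b\ \le\ C^{p+2}(5+p)^p\,|E|^{2p+1}/T.$$

Take $C'=3C^{p+2}(5+p)^p$. $\square$

The number of data points does not depend on $T$, and $T$ needs only $O(p\log|E|+\log C')$ bits.

For a graph $G$, let $G^{(k)}$ have vertices $(j,u)$, where $j\in[k]$ is a *slot* and $u$ is a vertex of $G$. It has an edge from $(i,u)$ to $(j,v)$ whenever $i<j$ and $uv$ is an edge of $G$. A $k$-clique of $G$ gives a $k$-clique of $G^{(k)}$ with one vertex per slot. Every clique of $G^{(k)}$ projects to a clique of $G$ of the same size.

Throughout this section the threshold is

$$\tau=|E|-\binom k2+\frac12 .$$

**Lemma 2** (A Few Spare Parameters Do Not Help). *Let $c\ge0$ be an integer and $k\ge(c+1)^2+4$. Suppose that all cliques of $G$ have at most $k/(2c+4)$ vertices. Fix a tame model with $a+k+c$ parameters, and build the keyed dataset for $G^{(k)}$ with $T$ as in Lemma 1. With probability at least $2/3$, every member of the model has loss greater than $\tau$.*

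*Proof.* Assume the conclusion of Lemma 1, and let $\mathcal L(h)\le\tau\le|E|$. The graph formed by the edges that $h$ hits has a spanning forest with at most $k+c$ edges. Choose one vertex from each component and identify the chosen vertices. The resulting graph has the same number of edges, no larger cliques, and at most $k+c+1$ vertices. By Turán's theorem, its number of edges is at most

$$\Big(1-\frac{2c+4}{k}\Big)\frac{(k+c+1)^2}{2}\ \le\ \frac{k^2-2k+(c+1)^2}{2}\ \le\ \binom k2-2 .$$

Now (1) gives $\mathcal L(h)>\tau$, a contradiction. $\square$

For fixed $c$, Fact 2 supplies hard instances of this kind. Instances with smaller $k$, or with no edges, can be solved directly. It remains to write a clique as an expression so economically that no competitor of the same size has more than $c$ parameters to spare.

### 5.2 W[1]-Hardness for Non-Polynomial Libraries

**Definition 3** (Bend). A *bend* is an expression $\sigma(u)$ in which the only variable $u$ occurs exactly once, and which is continuous and not a polynomial on some half-line $(b_0,\infty)$.

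Examples are $1/u$, $\exp u$, $\log u$, $\sqrt u$ and $\max(u,0)$. From any bend we build one gadget that can act either as a spike or as a sum.

**Lemma 3** (Spike or Sum). *Let $\sigma$ be a bend in a tame library. There is an $m$ such that*

$$\Gamma(t_1,\dots,t_{2m})=\gamma_0+\sum_{i=1}^m\gamma_i\,\sigma\big(\delta_i+(\alpha_{2i-1}t_{2i-1}+\beta_{2i-1})(\alpha_{2i}t_{2i}+\beta_{2i})\big)$$

*has the following properties for every $\eta>0$.*

*(a) For every finite $Z\subset\mathbb R$ there are coefficients such that, for all $t\in Z$, $\Gamma$ is continuous near $(t,\dots,t)$ and $|\Gamma(t,\dots,t)-\mathbf 1[t=0]|<\eta$.*

*(b) For every finite subset of $\mathbb R^{2m}$ and every $K\in\mathbb R$ there are coefficients such that $\Gamma$ is within $\eta$ of $K(t_1+\dots+t_{2m})$ on that subset.*

*Proof.* (a) There are two cases.

**Fast growth.** Suppose that $|\sigma(u)|$ is not bounded by any power of $u$ as $u\to\infty$. By Fact 1(i), $\sigma$ is eventually nonzero and differentiable, and $u\sigma'(u)/\sigma(u)$ has a limit. The limit is $+\infty$, since an upper bound on this quantity would integrate to a power bound on $|\sigma|$. Integrating $\sigma'/\sigma$ from $\rho R$ to $R$ then shows that $\sigma(\rho R)/\sigma(R)\to0$ as $R\to\infty$, for each $\rho\in(0,1)$.

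Take $m=1$ and $B>\max_{t\in Z}|t|$. For large $R$, use

$$\Gamma(t_1,t_2)=\sigma\big(R-Rt_1t_2/B^2\big)\big/\sigma(R).$$

**Polynomial growth.** Otherwise, choose $b>b_0$ such that $\sigma$ is not a polynomial on $[b,\infty)$, and put $\varphi(t)=\sigma(b+t^2)$. This function is continuous on $\mathbb R$. It is not a polynomial, because an even polynomial is a polynomial in $t^2$.

Choose $m\ge3$ with $|\varphi(t)|\le|t|^{m-2}$ for large $|t|$. By Fact 1(i), $\varphi^{(m-1)}$ exists for large $|t|$ and has limits at $\pm\infty$. The growth bound forces both limits to be $0$. By the mean value theorem, for every step $w$ the finite difference

$$\psi(t)=\sum_{i=0}^{m-1}(-1)^i\binom{m-1}{i}\varphi(t+iw)$$

tends to $0$ at $\pm\infty$.

A continuous function whose differences of order $m-1$ vanish for all steps is a polynomial (Fréchet, 1909). So there are $w$ and $t_0$ with $\psi(t_0)\ne0$. As $R\to\infty$, the function $\psi(t_0+Rt)/\psi(t_0)$ tends pointwise to $\mathbf 1[t=0]$. It has the form $\Gamma(t,\dots,t)$, with every argument of $\sigma$ at least $b>b_0$.

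(b) Choose $b_1>b_0$ with $\sigma'(b_1)\ne0$. Set every $\alpha$ to $\mu$, every $\beta$ to $1$, and every $\delta$ to $b_1-1$. Set $\gamma_i=K/(\mu\sigma'(b_1))$ for $i\ge1$, and $\gamma_0=-m\gamma_1\sigma(b_1)$. Then $\Gamma\to K\sum_rt_r$ pointwise as $\mu\to0$. $\square$

The spike reads its argument $2m$ times. An expression is a tree, so it needs $2m$ copies of the table that stores the clique's keys. A competitor could fill the extra copies with other keys. We prevent this with anchors. The intended expression fits them using tiny differences between its copies, while every competitor must pay one parameter for each.

**Theorem 3** (A Bend Makes SR W[1]-hard). *Let $\mathcal P$ be a tame library that contains $+$ and $\times$, has arity at most two, and has a bend. Then FIT-SR($\mathcal P$), parameterized by $s+d$, is W[1]-hard in the sense of Remark 1.*

*Proof.* Let $q=2m$, with $m$ from Lemma 3.

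**The intended skeleton.** The variables are $x_{rj}$ for $r\in[q]$ and $j\in[k]$, a variable $z$, and mode variables $w_1,w_2,w_3$. Thus $d=qk+4$. Put

$$t_r=z+\sum_{j=1}^k\theta_{rj}x_{rj},$$

which has size $4k+1$. Substitute these into $\Gamma$. Replace each coefficient of $\Gamma$ by its own expression $c_1w_1+c_2w_2+c_3w_3$. A point is in *mode $i$* if $(w_1,w_2,w_3)$ is the $i$-th unit vector. The coefficients of $\Gamma$ can then be chosen separately in each mode.

Each $t_r$ occurs once, so the size is $s=4qk+c_0$, where $c_0$ depends only on the library. Put $c=\lceil(c_0+1)/2\rceil$.

**Reduction.** Take an instance $(G,k)$ from Fact 2 with $g=2c+4$. Build the keyed dataset for $G^{(k)}$ as follows. Unspecified coordinates are $0$.

- **Lines (mode 1):** For an edge between slots $i<j$, the point $\ell_e(\zeta)$ has $z=-\zeta$, and $x_{ri}=1$, $x_{rj}=-1$ for all $r$.
- **Anchors (mode 2):** For $r\ge2$ and $j\in[k]$, the anchor $A_{rj}$ has $x_{rj}=1$ and $x_{1j}=-1$. Write its label as $\Lambda y_{rj}$. There are $a=(q-1)k$ anchors.
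- **Extra points (mode 3):** Add the point with all $x_{rj}=0$ and label $0$. For each $(r,j)$, add the point with $x_{rj}=1$ and label $\Lambda$.

Choose $T$ by Lemma 1 for the model of all expressions of size at most $s$ with at most $qk+c$ constant leaves. Output the data, $s$ and $\tau$.

**Correctness ($\Rightarrow$).** Let $\kappa_1,\dots,\kappa_k$ be the keys of a $k$-clique of $G^{(k)}$, indexed by slot. Set

$$\theta_{rj}=H+\kappa_j+\mu y_{rj},\qquad\text{where } y_{1j}=0 .$$

We choose the remaining constants in order.

1. At a signal or decoy between slots $i<j$, we have $t_r=\kappa_i-\kappa_j-\zeta+\mu(y_{ri}-y_{rj})$. When $\mu=0$, all the $t_r$ are equal. They vanish at the signals of clique edges. They are nonzero at every decoy, where $\zeta$ is not an integer. Choose the mode 1 coefficients by Lemma 3(a), and then choose $\mu>0$ small enough. By continuity, the loss in mode 1 can be made at most $|E|-\binom k2+\frac16$. It does not depend on $H$.

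2. At $A_{rj}$ we have $t_1+\dots+t_q=\mu y_{rj}$. At the extra points, this sum is $0$ or $\theta_{rj}$. Take $H$ so large that every $\Lambda\theta_{rj}/H$ is as close to $\Lambda$ as needed.

3. Apply Lemma 3(b) with $K=\Lambda/\mu$ in mode 2 and $K=\Lambda/H$ in mode 3. Each of these modes can then be given loss at most $\frac16$.

The total loss is at most $\tau$.

**Correctness ($\Leftarrow$).** Suppose $G$ is a NO instance. An expression that omits $x_{rj}$ takes the same value at two extra points with labels $0$ and $\Lambda$. Its loss is at least $\Lambda^2/2>\tau$. So any expression with loss at most $\tau$ has at least $qk$ variable leaves.

A tree of arity at most two and size at most $s$ has at most $(s+1)/2\le2qk+c$ leaves. At most $qk+c=a+k+c$ of them can therefore be constants. The extra points only increase the loss. By Lemma 2, with probability at least $2/3$ every such expression has loss greater than $\tau$. $\square$

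The reduction never evaluates a primitive. It needs no smoothness or computability assumption beyond those stated.

**Corollary 1** (Dichotomy). *Let $\mathcal P$ be regular, and parameterize FIT-SR($\mathcal P$) by $s+d$. If all primitives are polynomials with rational coefficients, the problem is FPT. If some primitive is not a polynomial, it is W[1]-hard in the sense of Remark 1.*

*Proof.* The first part is Theorem 1. For the second, we find a bend. Each of $1/u$, $\log u$ and $\sqrt u$ is one.

Otherwise some continuous, everywhere defined primitive is not a polynomial. A function on $\mathbb R^2$ that is a polynomial in each variable separately is a polynomial (Carroll, 1961). So, after fixing one argument if necessary, we have a continuous non-polynomial function on $\mathbb R$. If it were a polynomial on every half-line $(b_0,\infty)$, these polynomials would coincide, and it would be a polynomial on $\mathbb R$. Hence it is a bend, and Theorem 3 applies. $\square$

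### 5.3 W[1]-Hardness with Four Variables

Theorem 3 limits a competitor's constants by making it read many variables. With a fixed number of variables, the intended expression must instead store numbers as densely as any expression can. For the usual exponential libraries, the best density is two numbers per five nodes.

In this subsection $\mathcal P$ consists of $+,-,\times,\div,\exp$, together with any of $\log$, $\tanh$, $|\cdot|$, and finitely many fixed powers $t^\alpha$.

**Lemma 4** (Storage Upper Bound). *For $s\ge2$ and each $d$, there is a tame model with at most $(2s+1)/5$ parameters such that every expression of size at most $s$ agrees, wherever it is defined, with a member of the model.*

*Proof.* Replace each maximal variable-free subtree by a constant. Do the same for products with the constant $0$ and for quotients with constant numerator $0$, and repeat until no such subtree remains. A constant expression needs one parameter. Otherwise, let the expression have $V$ variable leaves, $U$ unary nodes and $K$ constant leaves. Its size is $2K+2V+U-1$. We parameterize it in two ways.

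The first uses its $K$ constants.

For the second, note that a binary node with a constant child applies a Möbius map to its other child. Absorbing these nodes leaves a tree with $2V+U-1$ nodes, each followed by one Möbius map. We normalize the maps from the leaves upward.

- A map entering $+$, $-$, $\exp$ or $\tanh$ can be written as $M+c$, with $M(t)=at$ or $M(t)=a/(t+b)$.
- A map entering any other primitive can be written as $cM$ with $c>0$, where $M(t)$ is $\pm(t+a)$, $\pm1/(t+b)$ or $\pm(t+a)/(t+b)$.

In each case $c$ passes through the primitive and becomes a Möbius map of its output. For $\tanh$ this is the addition formula. We merge that map into the one following the node. In the end, the map after the root has three parameters and every other map has at most two. The total is at most $4V+2U-1$.

Let $p=\min(K,\,4V+2U-1)$. Then $s\ge2p+(p+1)/2-1$, so $p\le(2s+1)/5$. Only finitely many definable families arise. $\square$

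**Lemma 5** (Storage Lower Bound). *For $a_i,c_i>0$ let $e_i(t)=\exp(c_i/(t+a_i))$, and let $g_\theta=e_m\circ\dots\circ e_1$, where $\theta=(a_i,c_i)_{i\le m}$. This expression has size $5m+1$. There are positive rationals $x_1,\dots,x_{2m}$ such that the vectors $(g_\theta(x_j))_{j\le2m}$ cover a nonempty open set.*

*Proof.* We first show by induction on $m$ that the restriction of $g_\theta$ to any interval of positive reals determines $\theta$. For $m=1$, use $1/\log g_\theta(x)=(x+a_1)/c_1$.

For $m\ge2$, the function $g_\theta$ is analytic on $(-a_1,\infty)$. Put $u=\exp(-c_1/(x+a_1))$. Since $e_2(e_1(x))=\exp(c_2u/(1+a_2u))$, we have $g_\theta(x)=\Phi(u)$, where $\Phi$ is analytic at $0$ and $\Phi'(0)\ne0$.

As $x\downarrow-a_1$, the difference $g_\theta(x)-\Phi(0)$ is nonzero and vanishes faster than every power of $x+a_1$. So analytic continuation along the real axis stops exactly at $-a_1$. This determines $a_1$ and $\Phi(0)$, and then

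$$c_1=-\lim_{x\downarrow-a_1}(x+a_1)\log|g_\theta(x)-\Phi(0)| .$$

Thus $e_1$ is determined. So is $e_m\circ\dots\circ e_2$ on an interval, and induction applies.

Now choose $\theta_0$ and positive $x_1,\dots,x_r$ for which the gradients $\nabla_\theta g_\theta(x_j)$ are independent at $\theta_0$, with $r$ as large as possible. They remain independent near $\theta_0$. By maximality, they span $\nabla_\theta g_\theta(x)$ there for every $x>0$. Hence the function $g_\theta$ does not change along a local level set of $(g_\theta(x_j))_{j\le r}$. That level set has dimension $2m-r$, so $r=2m$. Perturb the $x_j$ to rationals and apply the inverse function theorem. $\square$

**Theorem 4** (Four Variables Suffice). *For the libraries of this subsection and $d=4$, FIT-SR($\mathcal P$) parameterized by $s$ is W[1]-hard in the sense of Remark 1.*

*Proof.* Apply Lemma 5 with $m=\lceil k/2\rceil$. It gives rationals $x_j$, $b_j$ and $\rho>0$, depending only on $k$, such that the values $g_\theta(x_j)\in[b_j,b_j+2\rho]$ for $j\in[k]$ can be prescribed independently.

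**Reduction.** The variables are $x,x',z,w$. The intended skeleton is

$$\gamma_0+\frac{\gamma_1}{\beta+t},\qquad t=g_\theta(x)-g_{\theta'}(x')-z,$$

where each of $\gamma_0,\gamma_1,\beta$ is an affine function of $w$. Let $s$ be its size, so $s=5k+O(1)$. The model of Lemma 4 then has at most $2k+c$ parameters, for an absolute constant $c$.

Take $(G,k)$ from Fact 2 with gap $2c+4$. Build the keyed dataset for $G^{(k)}$, with $T$ chosen for that model.

- **Lines:** Between slots $i<j$, use $\ell_e(\zeta)=(x_i,\ x_j,\ b_i-b_j+\rho\zeta/T,\ 0)$.
- **Anchors:** Use $A_j=(x_j,x_j,0,1)$ for $j\in[k]$, so that $a=k$.

**Correctness ($\Rightarrow$).** Given the keys $\kappa_j$ of a clique, prescribe

$$g_{\theta'}(x_j)=b_j+\rho\kappa_j/T,\qquad g_\theta(x_j)=g_{\theta'}(x_j)+\mu y_j,$$

with $0<\mu\le\rho/T$. On a line, $t=\rho(\kappa_i-\kappa_j-\zeta)/T+\mu y_i$. For $w=0$, let the expression be $\eta/(\eta+t)$. Choosing first $\eta>0$ and then $\mu$ small makes the loss on signals and decoys at most $|E|-\binom k2+\frac14$.

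At $A_j$ we have $t=\mu y_j$. For $w=1$, let the expression be $(\Lambda/\mu)\big(B-B^2/(B+t)\big)$. This tends to $\Lambda y_j$ as $B\to\infty$, so the total loss can be made at most $\tau$.

**Correctness ($\Leftarrow$).** Every expression of size at most $s$ with finite loss has the same loss as a member of a model with $a+k+c$ parameters. Apply Lemma 2. $\square$

### 5.4 Allowing Larger Expressions

Starting from a problem with a wider gap removes the need to count nodes exactly. It also lets the competitor use a larger expression.

**Problem 2** (GAP-DENSEST($g$)). Distinguish graphs with a $k$-clique from graphs in which every set of at most $gk$ vertices spans at most $k^2/4$ edges.

We do not know this problem to be W[1]-hard. For every constant $g$, it has no FPT algorithm under the Strongish Planted Clique Hypothesis (Manurangsi et al., 2021). The same holds under Gap-ETH (Chalermsook et al., 2017), although Myrisiotis (2027) notes a reported refutation of ETH. We therefore state our result as a reduction.

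**Theorem 5** (Constant-Factor Slack). *Let $\mathcal P$ be a tame library, of any arity, that contains $+$ and $\times$ and has a bend. For every $\alpha\ge1$ there is a $g$ such that GAP-DENSEST($g$) reduces, in the sense of Remark 1, to distinguishing the following cases on data in three variables, with parameter $s$:*

- *some expression of size at most $s$ has loss at most $\tau$;*
- *every expression of size at most $\alpha s$ has loss greater than $\tau$.*

*Proof.* Assume $k\ge4$ and name the vertices by integers. Build the keyed dataset for $G$ itself, with no anchors and with $\ell_{(u,v)}(\zeta)=(u,v,\zeta)$.

($\Rightarrow$) Given a clique $S$, let $P$ be a rational polynomial of degree less than $k$ with $P(u)=\kappa_u$ on $S$. Let $\Pi(x)=\prod_{u\in S}(x-u)$, and put

$$t=P(x)+\sqrt2\,\Pi(x)-P(x')-\sqrt3\,\Pi(x')-z .$$

On the line of a clique edge $e$, we have $t=\zeta_e-\zeta$. At every other data point, $t$ is irrational and hence nonzero. By Lemma 3(a), $\Gamma(t,\dots,t)$ achieves loss at most $\tau$. Its size is at most $s=c_1k$, where $c_1$ depends only on the library.

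($\Leftarrow$) Expressions of size at most $\alpha s$ form a tame model with at most $\alpha s$ parameters. Choose $T$ for this model. On the event of Lemma 1, the edges hit by any member with loss at most $\tau$ touch at most $2\alpha c_1k$ vertices. With $g=2\alpha c_1$, there are at most $k^2/4\le\binom k2-2$ such edges. This contradicts (1). $\square$

## 6 Approximation Hardness

The instances of §5 have large residuals and a small relative gap. For the four arithmetic operations, we now give instances that are almost noiseless and have an exponential gap. Throughout this section $\mathcal P=\{+,-,\times,\div\}$.

### 6.1 Forcing the Formula

Consider the following expression in fourteen variables:

$$F_\theta=v\Big/\Big(w_0+\sum_{l=1}^4\frac{w_l}{z_l+r_l(x_l)}\Big).$$

Each $r_l$ is a monic polynomial of degree $k$ in Horner form, and $\theta\in\mathbb R^{4k}$ lists the remaining coefficients. The expression has $4k$ constant leaves and $4k+10$ variable leaves, so its size is $s=16k+19$.

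Let $\Theta$ be an open rational box of positive coefficient vectors on which each $r_l(j)$, for $j\in[k]$, varies by less than $\frac12$. Let $\mathcal G=[2s+1]^{14}$. For $\theta\in\Theta$, the expression $F_\theta$ is defined on this grid because all its subexpressions are positive there.

**Lemma 6** (Rigidity). *Given $k$, one can compute rational $\theta_0\in\Theta$ and $\rho>0$ with the following property. Every expression of size at most $s$ that is defined and within $\rho$ of $F_{\theta_0}$ at all points of $\mathcal G$ equals $F_\theta$, as a rational function, for some $\theta\in\Theta$.*

*Proof.* By induction, an expression of size at most $s$ can be written as $P/Q$ with the following properties. Both polynomials have total degree at most $s$. Their degree in each variable is at most the number of occurrences of that variable. Finally, $Q\ne0$ wherever the expression is defined.

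A polynomial of degree at most $2s$ that vanishes on $\mathcal G$ is zero. So two such expressions that agree on $\mathcal G$ are the same rational function.

The coefficient of $w_l$ in $v/F_\theta$ determines $r_l$. Hence $\theta\mapsto F_\theta|_{\mathcal G}$ is injective on $\Theta$, and its image $M$ is a semialgebraic set of dimension $4k$. For a skeleton $S$ of size at most $s$, let $M_S$ be the set of value vectors of its instances that are defined on $\mathcal G$.

**Skeletons with more than $4k$ constants.** Such a skeleton has fewer than $4k+10$ variable leaves. So some variable $t$ occurs $e$ times, where $e$ is smaller than its number of occurrences in $F_\theta$.

For every $y\in M_S$, the linear system $P(\mathbf x)=y_{\mathbf x}Q(\mathbf x)$, $\mathbf x\in\mathcal G$, has a nonzero solution $(P,Q)$ of total degree at most $s$ and degree at most $e$ in $t$. This is a closed condition on $y$.

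If $F_\theta|_{\mathcal G}$ satisfied it, cross-multiplying on the grid would give $Q\not\equiv0$ and $F_\theta=P/Q$. But in lowest terms, the degree of $F_\theta$ in each variable equals its number of occurrences. For $x_l$ this holds because $F_\theta$ is a nonconstant Möbius function of $r_l(x_l)$ over the field generated by the other variables. Hence the closure of $M_S$ is disjoint from $M$.

**Skeletons with at most $4k$ constants.** Here $M_S\setminus M$ has dimension at most $4k$. Its closure meets $M$ only in its frontier, which has dimension less than $4k$ (Bochnak et al., 1998).

There are finitely many skeletons. So the $\theta\in\Theta$ whose value vectors lie in the closure of $\bigcup_S(M_S\setminus M)$ form a semialgebraic set of dimension less than $4k$. Any rational $\theta_0$ outside this set works with a small enough $\rho$.

For a given pair $(\theta_0,\rho)$, the statement that all vectors of $\bigcup_SM_S$ within $\rho$ of $F_{\theta_0}|_{\mathcal G}$ lie in $M$ is a decidable sentence over the reals. A valid pair can therefore be found by search. $\square$

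### 6.2 Inapproximability of the Loss

**Theorem 6** (No Exponential Approximation). *Let $\mathcal P=\{+,-,\times,\div\}$ and $d=14$. For every constant $c$ and computable function $\alpha\ge1$, it is W[1]-hard, with parameter $s$ and under deterministic reductions, to distinguish the following cases for a given $\tau>0$:*

- *some expression of size at most $s$ has loss at most $\tau$;*
- *every expression of size at most $s$ has loss greater than $\alpha(s)\,2^{n^c}\tau$.*

*Proof.* We reduce from $k$-CLIQUE on the vertex set $[N]$, with $N\ge2$. Take $\theta_0$ and $\rho$ from Lemma 6. Let $b_{lj}$ be the value of $r_l(j)$ at $\theta_0$, and put $\xi_{lj}=r_l(j)-b_{lj}$. The map $\theta\mapsto\xi$ is affine and invertible, and $|\xi_{lj}|<\frac12$ on $\Theta$.

**Encoding vertices.** For a large integer $R$, put $t_a=R^{-(2a+1)}$ for $a\in[N-1]$. The number $\xi_{lj}$ encodes the vertex

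$$\nu_{lj}=1+\#\{a\in[N-1]:|\xi_{lj}|<t_a\}.$$

Thus $\nu_{lj}>a$ exactly when $|\xi_{lj}|<t_a$. We impose two kinds of clauses.

- For $l\ne l'$, $j\in[k]$ and $a\in[N-1]$:
$$(\nu_{lj}\le a)\vee(\nu_{l'j}>a).$$
- For $i\ne j$ and vertices $a,b$ that are equal or nonadjacent:
$$(\nu_{1i}\le a-1)\vee(\nu_{2i}>a)\vee(\nu_{3j}\le b-1)\vee(\nu_{4j}>b).$$

We omit literals with threshold $0$ or $N$, which are always false. The first kind forces $\nu_{lj}$ to be independent of $l$. The second then forces the $k$ encoded vertices to form a clique. Each clause has at most one literal for each $l$.

**Reduction.** Include all points of $\mathcal G$, labeled by $F_{\theta_0}$. For each clause, add one point with $v=1$ and label $0$. Its other coordinates are given below, with $w_0$ equal to the sum of its four shares.

| Literal for $l$ | $x_l$ | $z_l$ | $w_l$ | Share of $w_0$ | Contribution to the denominator |
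|---|---|---|---|---|---|
| $\nu_{lj}>a$ | $j$ | $-b_{lj}$ | $t_a$ | $0$ | $t_a/\xi_{lj}$ |
| $\nu_{lj}\le a$ | $j$ | $1-b_{lj}$ | $-1/t_a$ | $1/t_a$ | $\xi_{lj}/(t_a(1+\xi_{lj}))$ |
| None | $1$ | $1-b_{l1}$ | $0$ | $0$ | $0$ |

The number of points is $n=|\mathcal G|+O(k^2N^2)$, which does not depend on $R$.

**Correctness ($\Rightarrow$).** Given a clique $a_1,\dots,a_k$, set $\xi_{lj}=R^{-2a_j}$. For $R$ large in terms of $k$, this gives $\theta\in\Theta$. All contributions in the table are nonnegative, and a true literal contributes at least $R/2$. So $|F_\theta|\le2/R$ at every clause point. On $\mathcal G$, the errors are $O_k(R^{-2})$ because $F_\theta$ is smooth in $\theta$. The loss is therefore at most $\tau=C_kN^2/R^2$, for a computable $C_k$.

**Correctness ($\Leftarrow$).** Suppose there is no $k$-clique, and let $h$ be an expression of size at most $s$ with $\mathcal L(h)<\min(\rho^2,\frac1{64})$. By Lemma 6, $h=F_\theta$ as a rational function for some $\theta\in\Theta$. Some clause has all its literals false under this $\theta$.

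At that clause's point, every contribution is defined and has absolute value at most $2$. So the denominator $D$ of $F_\theta$ is defined there, with $|D|\le8$. The identity $hD=v$ holds wherever $h$ and $D$ are both defined. It gives $|h|\ge\frac18$ at a point with label $0$, a contradiction.

**The gap.** The ratio between the two cases is at least $R^2\min(\rho^2,\frac1{64})/(C_kN^2)$. It exceeds $\alpha(s)2^{n^c}$ for an $R$ with $f(k)N^{O(1)}$ bits, where $f$ is computable. $\square$

## 7 Discussion

Theorems 1 and 3 differ in how much of the data an expression can respond to. A bounded polynomial expression sees the data only through boundedly many moments. An expression with a bend can single out one data point among many, so each real constant can encode a choice among many alternatives. In this way fitted constants bring a selection problem back, even when there are no features to select.

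### 7.1 Practical Implications

**Size Caps** For the libraries of Theorems 4 and 6, fixing the operators and the variables and capping the size does not give a tractable regime, unless $k$-CLIQUE is tractable. This applies to every search strategy, including those that change the structure to avoid a difficult fit. An account of why SR succeeds with these libraries must use some property of the data, or a weaker goal than optimality.

**Noise** Theorems 2 and 6 separate exact data from nearly exact data for the same library. With zero loss, the constraints on the constants are polynomial equations, and boundedly many of them imply the rest. With a positive tolerance, even an exponentially small one, they can encode a clique.

### 7.2 Limitations

**Scope of the Dichotomy** In Corollary 1 the number of variables grows with the size bound. With a fixed number of variables, we prove W[1]-hardness only for the libraries of Theorems 4 and 6. The other non-polynomial regular libraries are covered by Theorem 5, which needs a stronger assumption. Libraries with the unrestricted sine are not covered.

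**Worst-Case Instances** Our datasets are adversarial. Those in §5 reward narrow spikes, and those in §6 use numbers of high precision. The gap in §5 is small, so those theorems do not rule out constant-factor approximation of the loss.

## 8 Conclusion

For regular libraries under squared loss, size-bounded SR with fitted constants is tractable for rational polynomials and W[1]-hard, in the sense of Remark 1, once any primitive is not a polynomial. The classification takes both size and number of variables as parameters. For the usual arithmetic and exponential libraries, hardness persists with a fixed number of variables.

**Open Problems**

- **Fixed dimension:** Does Corollary 1 hold with a fixed number of variables for every regular library?
- **Derandomization:** Can the keys of §5 be chosen deterministically?
- **Periodic primitives:** What is the complexity when the library contains the sine, for which Fact 1 fails?
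- **Exact data:** Which libraries beyond arithmetic allow exact fitting in FPT time?
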